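\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Unf}{\mathcal{U}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pad}{\mathrm{Pad}}

\title{Fair at Every Level: The Exact Price of Merging Classes\\ in Set-Valued Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

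\begin{document}
\maketitle

\begin{abstract}
A single-output classifier that satisfies demographic parity still satisfies it after classes are merged. A set-valued classifier that is fair class by class does not, and can become almost maximally unfair. We ask what it costs to restore parity at every node of a taxonomy of $K$ classes, and we determine the worst case. Keeping a fraction $\theta$ of the coverage of a fair classifier of expected size $\beta$ requires expected size at most
\[
\beta\Big(\theta+\ln\frac K\beta\cdot\max_{d=2,3,\dots}\frac{\theta-1/d}{\ln d}\Big),
\]
whatever the taxonomy and the number of groups. For every $\theta$, this bound is attained for infinitely many pairs $(K,\beta)$. Full coverage thus costs a factor $1+\frac12\log_2(K/\beta)$. We also obtain the sharp dependence on the number of groups and on the tolerated unfairness. The bounds are achieved by an explicit post-processing, which can be fitted in linear time on unlabeled data with distribution-free guarantees. The price remains logarithmic for ordered classes, and is of order $\sqrt K$ for classes on a grid.
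\end{abstract}

\section{Introduction}

When classes are numerous and easily confused, it is common to predict a short list of candidates and to control its average length \citep{DH17,SLW19}. \citet{CDH25} brought demographic parity (DP) to this setting. They require that each class enter the list with the same probability in all sensitive groups, and they derive the optimal classifier under this constraint and a bound $\beta$ on the expected size.

Large sets of classes usually come with a taxonomy, and a list is often read at a coarser level than the one at which it was produced. A patient is referred to a specialty if some diagnosis of that specialty is listed. An application reaches a department if one of its jobs is listed. For a single-output classifier this is harmless, since the probability of a merged class is the sum of the probabilities of its members. For lists, that additivity is lost.

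For example, take $d$ families of $d$ classes. The covariates reveal $d$ candidates, and the label is uniform among them. In group $0$ there is one uniformly chosen candidate in each family. In group $1$ the candidates form one uniformly chosen family. Listing the candidates is DP-fair and has risk zero, so it is the optimal fair classifier of size $\beta=d$. Yet each family is represented with probability $1$ in group $0$ and with probability $1/d$ in group $1$.

In this paper we ask: \emph{how much size, or how much coverage, must a fair set-valued classifier give up to be fair at every level of a taxonomy?} The answer is governed by the entropy of the inclusion rates of the classes. It is at most logarithmic in the number of classes, however deep the taxonomy and however many the groups.

\subsection{Related Work}

Optimal single-output classification under DP is studied by \citet{DEHH24} and \citet{XYZ23}. \citet{CHT25} post-process randomized classifiers under general linear constraints, and discuss set-valued outputs. Our constraints are linear as well. Their guarantees compare an estimator with the constrained optimum, whereas we ask how far that optimum moves when the constraints are added.

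A merged class is an OR of binary decisions. The observation that an OR of fair decisions can be unfair is due to \citet{DI19}, who work mainly with individual fairness and also treat group criteria. \citet{A23} study remediation when the final decision is a single OR. Prediction sets adapted to a taxonomy are built by \citet{M22} and \citet{H25}, and \citet{ZRZ24} obtain conditional coverage guarantees in hierarchical classification. We know of no earlier bound on the cost of DP for a nested family of ORs. With $m$ groups there is an elementary factor $m$: add to each list an independent list drawn from every other group.

Our constructions use several classical devices: systematic sampling \citep{Ma49}, top-down rounding on a tree \citep{GKR00}, heavy paths \citep{ST83}, weight-balanced search trees \citep{Me75} and elimination trees \citep{G73,NO06}. For an empty input set, Lemma~\ref{lem:pad} amounts to the description of the multilinear polytope of a laminar hypergraph by \citet{DK18}. Lemma~\ref{lem:key} is a truncated, integer-valued version of the subadditivity of the entropy functional.

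\subsection{Main contributions}

Our results are as follows. {\bf i)} We bound the trade-off between size and coverage under parity on a taxonomy, for any number of groups, and we give distributions on which the bound is an equality. {\bf ii)} For an unrestricted number of groups, we determine this trade-off up to an absolute additive constant for all $K$, all $\beta\ge1$ and all tolerances $\eps$. Asymptotically, each halving of $\eps$ costs $\beta/2$ more labels at full coverage, until $\eps$ reaches $\beta/K$. {\bf iii)} We attain the bounds with a procedure that solves no optimization problem, and we control its empirical version. {\bf iv)} We give the exact cost of enlarging a classifier on any prescribed taxonomy, and the order of the cost for ordered and spatial classes.

\subsection{Paper Outline}

Section~\ref{sec:frame} defines the price of merging and states the main theorems. Section~\ref{sec:proc} describes the procedure behind the upper bounds, and Section~\ref{sec:data} studies its plug-in version. Section~\ref{sec:graph} goes beyond taxonomies, and Section~\ref{sec:concl} lists open questions. All proofs are in the appendix.

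\section{General Framework}\label{sec:frame}

We fix notation in Section~\ref{sec:setting} and give the worst-case trade-off in Section~\ref{sec:opt}.

\subsection{Statistical setting}\label{sec:setting}

We observe covariates $X$ and a sensitive attribute $S\in\Scal$, and we predict a label $Y\in[K]$, where $K\ge2$. There are $m=|\Scal|$ groups, each of positive probability. We write $\Prob_s$ and $\E_s$ for conditioning on $S=s$. A classifier outputs a set $\Gamma=\Gamma(X,S)\subseteq[K]$ and may use independent randomness. Its expected size is $\T(\Gamma)=\E|\Gamma|$, its risk is $R(\Gamma)=\Prob(Y\notin\Gamma)$, and its coverage is $C(\Gamma)=1-R(\Gamma)$. A set \emph{hits} $A\subseteq[K]$ if it intersects $A$.

\begin{definition}[Parity on a family]
For a family $\A$ of subsets of $[K]$, let
\[
\Unf_\A(\Gamma)=\max_{A\in\A}\ \max_{s,s'\in\Scal}\big|\Prob_s(\Gamma\text{ hits }A)-\Prob_{s'}(\Gamma\text{ hits }A)\big| .
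\]
The classifier $\Gamma$ is \emph{$\A$-fair} if $\Unf_\A(\Gamma)=0$.
\end{definition}

When $\A$ consists of the singletons, we recover the unfairness $\Unf(\Gamma)$ and the \emph{DP-fair} classifiers of \citet{CDH25}. Their oracle $\Gamma^*_\beta$ maximizes coverage among DP-fair classifiers of expected size at most $\beta$.

A \emph{taxonomy} is a family of nonempty sets that contains $[K]$ and all singletons, and in which any two sets are nested or disjoint. It is a rooted tree with fewer than $2K$ nodes, and the children of an internal node partition that node.

\begin{definition}[Price of merging]
Let $0<\beta\le K$, $\theta\in(0,1]$ and $\eps\in[0,1]$. The \emph{price} $\rho_\eps(K,\beta,m,\theta)$ is the infimum of the numbers $\rho$ with the following property. For every taxonomy $\A$ on $[K]$, every distribution with at most $m$ groups and every DP-fair $\Gamma$ with $\T(\Gamma)\le\beta$, some classifier $\Gamma'$ satisfies
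\[
\Unf_\A(\Gamma')\le\eps,\qquad C(\Gamma')\ge\theta\,C(\Gamma),\qquad \T(\Gamma')\le\rho\beta .
\]
We write $m=\infty$ when any finite number of groups is allowed.
\end{definition}

The most demanding choice is $\Gamma=\Gamma^*_\beta$, and $\Gamma'$ need not be derived from $\Gamma$. The price therefore compares the two constraints, and not two algorithms.

\subsection{Optimal trade-off}\label{sec:opt}

Throughout, $L=\ln(K/\beta)$ and
\[
\kappa(t)=\max_{d\in\{2,3,\dots\}}\frac{t-1/d}{\ln d},\qquad t\in(0,1].
\]
The ratio is positive for large $d$ and tends to zero, so the maximum exists and is positive. Since $(1-1/d)/\ln d$ is decreasing in $d$, we have $\kappa(1)=1/(2\ln2)$ and $\kappa(t)\le t\kappa(1)<t$.

\begin{theorem}[Exact price]\label{thm:main}
For all $0<\beta\le K$, $m\ge1$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:main}
\rho_0(K,\beta,m,\theta)\le\inf_{0<t\le\theta}\big\{t+\kappa(t)L+m(\theta-t)\big\}.
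\end{equation}
In particular, $\rho_0(K,\beta,\infty,\theta)\le\theta+\kappa(\theta)L$. Suppose moreover that $K=\beta d^D$ for integers $d\ge2$ and $D\ge1$, that $\beta$ is a multiple of $d$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $d$ attains the maximum in $\kappa(\theta)$, and $m\ge D+1$;
\item[(b)] $\theta\ge(1+\ln d)/d$, and $m=D+1$.
\end{enumerate}
Then \eqref{eq:main} is an equality, and $\rho_0(K,\beta,m,\theta)=\theta+D(\theta-1/d)$.
\end{theorem}

At full coverage, cases (a) and (b) give respectively the prices
\[
1+\tfrac12\log_2\frac K\beta\qquad\text{and}\qquad m-(m-1)\Big(\frac\beta K\Big)^{1/(m-1)} .
\]
For instance, with $K=1024$, the risk of the oracle of size $4$ can always be matched at expected size $20$ with parity at every node. With nine groups, no smaller size suffices in general. With two groups, the price is at most $2$.

The next result removes the arithmetic conditions and allows approximate fairness.

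\begin{theorem}[All sizes and tolerances]\label{thm:eps}
Let $1\le\beta\le K$, $\theta\in(0,1]$ and $\eps\in[0,1]$. Put $L_\eps=\ln\min\{K/\beta,1/\eps\}$, with $1/0=\infty$. Then
\[
\kappa(\theta)L_\eps-6\ \le\ \rho_\eps(K,\beta,\infty,\theta)\ \le\ \kappa(\theta)L_\eps+2 .
\]
\end{theorem}

\citet{CDH25} propose larger sets as an alternative to tolerating some unfairness. On a taxonomy, Theorem~\ref{thm:eps} gives the worst-case rate of exchange between the two. One may also keep the size fixed and pay in coverage.

\begin{corollary}[Fixed size]\label{cor:fixed}
\begin{enumerate}
\item[(i)] Uniformly in $\beta\ge1$, as $L\to\infty$,
\[
\sup\{\theta:\rho_0(K,\beta,\infty,\theta)\le1\}=(1+o(1))\,\frac{\ln L}{L}.
\]
\item[(ii)] Let $K=\beta d^{m-1}$, where $\beta$ is a multiple of the integer $d\ge2$ and $2\le m\le(d-1)/\ln d$. Consider the gap between the optimal $\A$-fair risk and the optimal DP-fair risk at expected size at most $\beta$. Its largest value, over all taxonomies and all distributions with $m$ groups, is $(1-1/m)(1-1/d)$.
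\end{enumerate}
\end{corollary}

\paragraph{Least favorable distributions.}
The lower bounds extend the example of the introduction. In each group, the candidates branch apart at a different level of the tree. A fair classifier must then branch at all of these levels in every group.

\begin{proposition}\label{prop:lower}
Let $\beta>0$, let $d\ge2$ and $D\ge1$ be integers, and put $b=d\lceil\beta/d\rceil$. Assume $K\ge bd^D$. There exist a taxonomy $\A$, a distribution with $D+1$ equally likely groups, and a DP-fair $\Gamma$ with $\T(\Gamma)=\beta$ and $C(\Gamma)=\beta/b$, such that $C(\Gamma')\ge\theta C(\Gamma)$ implies
\[
(1+\eta)\,\T(\Gamma')\ \ge\ \beta\big(\theta+D(\theta-1/d)\big)-2bd^D\,\Unf_\A(\Gamma').
\]
Here $\eta=0$ if $b=\beta$, and $\eta=(D+1)d^{-D}$ otherwise.
\end{proposition}

\begin{remark}
\citet{CDH25} assume that the conditional class probabilities $p_k(X,s)$ have continuous distribution functions. This assumption does not remove the obstruction. Append to $X$ an independent uniform point $V$ of the simplex, and replace $p_k$ by $(1-\zeta)p_k+\zeta V_k$. The assumption then holds, sizes and hit probabilities are unchanged, and every coverage moves by at most $\zeta$, which can be arbitrarily small.
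\end{remark}

\section{A two-step procedure: thin-then-pad set-valued classifier}\label{sec:proc}

We first remove labels from the predicted set, and then add labels until all groups have the same hit probabilities. The same function governs both steps. At full coverage nothing is removed.

\subsection{Description of the procedure}

Fix a taxonomy $\A$. A function on $\A$ is \emph{subadditive} if its value at each internal node is at most the sum of its values at the children.

\paragraph{A padding routine.}
Let $y(A)$, $A\in\A$, be the hit probabilities of some random set, and let $f:\A\to\mathbb R$ be a target. Define
\begin{equation}\label{eq:q}
q(A)=\min\Big\{1,\ \min_{A'\in\A,\ A'\supseteq A}f(A')\Big\},\qquad \delta=q-y .
\end{equation}
For each child $B$ of a node $A$, put, with $0/0=0$,
\[
\alpha_B=\frac{\min\{\delta(B),\delta(A)\}}{\delta(A)},\qquad
\gamma_B=\frac{(\delta(B)-\delta(A))_+}{y(A)-y(B)} .
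\]
Given an input set, the routine $\Pad_{y,f}$ marks some of the nodes that the input does not hit. It works from the root down, with fresh randomness at each node.
\begin{enumerate}
\item If the root is not hit, mark it with probability $\delta([K])/(1-y([K]))$.
\item If $A$ is hit, mark each child $B$ that is not hit with probability $\gamma_B$.
\item If $A$ is marked, lay half-open arcs of lengths $\alpha_B$, one per child, end to end on a circle of length one. Draw a uniform point and mark the children whose arcs contain it.
\end{enumerate}
The output is the union of the input and the marked leaves.

\begin{lemma}[Padding]\label{lem:pad}
Assume that $f-y$ is nonnegative and subadditive. Then $\Pad_{y,f}$ is well defined on every input, and its output hits exactly the nodes that are hit by the input or marked. If the input has hit probabilities $y$, the output has hit probabilities $q$.
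\end{lemma}

\paragraph{The profile function.}
Fix $0<t\le\theta\le1$ and let
\[
g(x)=tx-\kappa(t)\,x\ln x,\qquad g(0)=0 .
\]
The definition of $\kappa$ says that $g(n)\le1$ for every integer $n\ge0$, with equality at a maximizer $d$. Since $\kappa(t)<t$, the function $g$ is increasing on $[0,1]$. The smallest solution $a$ of $g(a)=1$ therefore lies in $[1,d]$, and $g'(a)\ge0$. Set
\[
\Phi(x)=g(\min\{x,a\}).
\]
This function is concave and nondecreasing, with values in $[0,1]$. It agrees with $g$ on $[0,1]$, so $\Phi(0)=0$ and $\Phi(1)=t$.

\paragraph{The two steps.}
Let $\Gamma$ be any classifier. Choose $\beta_k\in[0,1]$ such that $\Prob_s(k\in\Gamma)\le\beta_k$ for all $s$. Write $\beta(A)=\sum_{k\in A}\beta_k$ and $n_A=|\Gamma\cap A|$. Let $\omega=(\theta-t)/(1-t)$, with $\omega=0$ if $t=\theta$, and let $r(n)=\omega(\ind{n\ge1}-\Phi(n))$ for integers $n\ge0$.

\medskip\noindent
\textbf{Step 1: Thin.} With probability $\omega$, set $Z=\Gamma$. Otherwise, let $Z$ be the output of the padding routine on the empty set, with $y=0$ and target $A\mapsto\Phi(n_A)$.

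\medskip\noindent
\textbf{Step 2: Pad.} In group $s$, return $\Gamma'=\Pad_{y_s,f}(Z)$, where
\begin{equation}\label{eq:target}
y_s(A)=\E_s\big[\Phi(n_A)+r(n_A)\big],\qquad f(A)=\Phi(\beta(A))+\sum_{s'\in\Scal}\E_{s'}[r(n_A)] .
\end{equation}

\subsection{Properties}

\begin{theorem}\label{thm:proc}
The classifier $\Gamma'$ is $\A$-fair. Given $(X,S,Y,\Gamma)$, it contains each label of $\Gamma$ with probability at least $\theta$. Its expected size satisfies
\[
\T(\Gamma')\le\big(t+m(\theta-t)\big)\sum_{k=1}^K\beta_k+\kappa(t)\sum_{k=1}^K\beta_k\ln\frac1{\beta_k}.
\]
If $t=\theta$, then $\Prob_s(\Gamma'\text{ hits }A)=\Phi(\beta(A))$ for all $A\in\A$ and $s\in\Scal$.
\end{theorem}

Thus a fraction $\theta$ of the coverage is kept for each individual, although the matching lower bound only asks for it on average. For $t=\theta$, the hit probabilities depend on $\Gamma$ only through the numbers $\beta_k$. This is why the number of groups drops out.

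On a prescribed taxonomy the cost can be smaller. At each internal node, call \emph{heavy} one child $B$ with the largest $\beta(B)$. All other nodes, including the root, are \emph{light}.

\begin{proposition}[Prescribed taxonomy]\label{prop:tree}
Fix $\A$ and $(\beta_k)\in[0,1]^K$, and let
\[
\Lambda=\sum_{B\ \mathrm{light}}\min\{1,\beta(B)\}.
\]
Every DP-fair $\Gamma$ with inclusion rates $\Prob(k\in\Gamma)=\beta_k$ is contained in an $\A$-fair classifier of expected size at most $\Lambda$. For some distribution and some such $\Gamma$, every $\A$-fair classifier containing $\Gamma$ has expected size at least $\Lambda$.
\end{proposition}

For example, suppose the internal nodes are the thresholds $\{k,\dots,K\}$ of an ordinal scale. The light child of $\{k,\dots,K\}$ has weight at most $\beta_k$, so $\Lambda\le2\sum_k\beta_k$, although the tree has depth $K-1$.

\section{Data-Driven Procedure}\label{sec:data}

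\subsection{Procedure}

Let $\Gamma$ be a fixed classifier, such as either estimator of \citet{CDH25} trained on separate data. Consider an unlabeled i.i.d.\ sample $(X_i,S_i)_{i\le N}$, and let $\Gamma_i=\Gamma(X_i,S_i)$. Denote by $\widehat\Prob_s$ the empirical law of the sets $\Gamma_i$ in group $s$. Put $\widehat\beta_k=\max_s\widehat\Prob_s(k\in\Gamma)$, and use $\widehat\beta_k$ and $\widehat\Prob_s$ in \eqref{eq:target}. We call the resulting classifier $\widehat\Gamma$. Fitting takes $\mathcal O(NK)$ operations, and a prediction takes $\mathcal O(K)$.

\subsection{Rates of Convergence}

We condition on the group sizes $N_s$ and assume $N_*=\min_sN_s\ge1$. The coverage, size and unfairness of $\widehat\Gamma$ are evaluated given the sample.

\begin{theorem}\label{thm:data}
Let $\A$ have depth $D$, let $\T(\Gamma)\le\beta$ with $0<\beta\le K$, and fix $0<t\le\theta\le1$. Put
\[
\rho=t+\kappa(t)L+m(\theta-t),\qquad \tau=\frac{\sqrt{D+2}+\sqrt{2\ln(Km)}}{2\sqrt{N_*}} .
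\]
For every distribution, $C(\widehat\Gamma)\ge\theta C(\Gamma)$ for every sample, and
\[
\E\big[\Unf_\A(\widehat\Gamma)\big]\le2\tau,\qquad
\E\big[\T(\widehat\Gamma)\big]\le\rho\big(\beta+K\,\Unf(\Gamma)+K\tau\big)+K\tau .
\]
\end{theorem}

The fairness bound covers all nodes at once and does not require $\Gamma$ to be fair. For taxonomies of logarithmic depth, it is of order $\sqrt{\ln(Km)/N_*}$.

\section{Ordered and spatial classes}\label{sec:graph}

The way classes will be merged is not always known in advance. The levels of an ordinal scale can be binned in many ways, and districts can be joined into many regions. To model this, let $G$ be a connected graph on $[K]$, and let $\A_G$ be the family of its connected vertex sets.

An \emph{elimination tree} of $G$ is obtained by choosing a root vertex, deleting it, and recursing on each remaining component. The \emph{treedepth} $\mathrm{td}(G)$ is the least height of such a tree, counted in vertices.

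\begin{theorem}\label{thm:graph}
Let $\Gamma$ be DP-fair with $\T(\Gamma)\le\beta$, where $0<\beta\le K$.
\begin{enumerate}
\item[(i)] $\Gamma$ is contained in an $\A_G$-fair classifier of expected size at most $\beta\,\mathrm{td}(G)$. If $G$ is a path, size $\beta(3+\log_2(K/\beta))$ suffices.
\end{enumerate}
In each of the next two cases, there is a distribution with $R(\Gamma^*_\beta)=0$ on which every $\A_G$-fair $\Gamma'$ with $R(\Gamma')=0$ satisfies the stated bound.
\begin{enumerate}
\item[(ii)] If $G$ is a path and $\beta\ge3$ is an integer dividing $K$, then $\T(\Gamma')\ge(\beta-2)\ln(K/\beta)$.
\item[(iii)] If $G$ is the $n\times n$ grid with $n$ even, and $\beta=2$, then $\T(\Gamma')>n/2$.
\end{enumerate}
\end{theorem}

Parity under all binnings of an ordinal scale thus has a logarithmic price. For large $\beta$, its leading constant exceeds the constant $1/(2\ln2)$ of the worst taxonomy. For the grid, deleting the middle row and column and recursing shows that $\mathrm{td}(G)=\mathcal O(n)$. The price is then of order $\sqrt K$ when the number of groups is unrestricted.

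\section{Conclusion}\label{sec:concl}

Class-wise parity of prediction sets is lost when classes are merged. On a taxonomy, it can be restored at a cost given by the entropy of the inclusion rates, and the constant in front of that entropy is optimal at every level of coverage.

These are worst-case results, and we have not measured the price on data. Two mathematical questions remain. For ordinal scales, the leading constant at large $\beta$ lies between $1$ and $1/\ln2$, and we do not know its value. We also do not know whether parity on a fixed number of unrelated taxonomies always has a polylogarithmic price.

\begin{thebibliography}{99}
\small
\bibitem[Atwood et al.(2023)]{A23} J.~Atwood et al. Towards a scalable solution for improving multi-group fairness in compositional classification. arXiv:2307.05728, 2023.
\bibitem[Boucheron et al.(2013)]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
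\bibitem[Chzhen et al.(2025)]{CHT25} E.~Chzhen, M.~Hebiri and G.~Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.
\bibitem[Cohen et al.(2025)]{CDH25} E.~H.~Cohen, C.~Denis and M.~Hebiri. Set to be fair: demographic parity constraints for set-valued classification. arXiv:2510.04926, 2025.
\bibitem[Del Pia and Khajavirad(2018)]{DK18} A.~Del Pia and A.~Khajavirad. The multilinear polytope for acyclic hypergraphs. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem[den Hengst et al.(2025)]{H25} F.~den Hengst, I.~Blin, M.~Mohammadi, S.~I.~Shah and T.~Younesian. Hierarchical conformal classification. arXiv:2508.13288, 2025.
\bibitem[Denis and Hebiri(2017)]{DH17} C.~Denis and M.~Hebiri. Confidence sets with expected sizes for multiclass classification. \emph{JMLR}, 18, 2017.
\bibitem[Denis et al.(2024)]{DEHH24} C.~Denis, R.~Elie, M.~Hebiri and F.~Hu. Fairness guarantees in multi-class classification with demographic parity. \emph{JMLR}, 25, 2024.
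\bibitem[Dwork and Ilvento(2019)]{DI19} C.~Dwork and C.~Ilvento. Fairness under composition. \emph{ITCS}, 2019. arXiv:1806.06122.
\bibitem[Garg et al.(2000)]{GKR00} N.~Garg, G.~Konjevod and R.~Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. \emph{J. Algorithms}, 37, 2000.
\bibitem[George(1973)]{G73} A.~George. Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.}, 10, 1973.
\bibitem[Madow(1949)]{Ma49} W.~G.~Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20, 1949.
\bibitem[Mehlhorn(1975)]{Me75} K.~Mehlhorn. Nearly optimal binary search trees. \emph{Acta Informatica}, 5, 1975.
\bibitem[Mortier et al.(2022)]{M22} T.~Mortier, E.~H\"ullermeier, K.~Dembczy\'nski and W.~Waegeman. Set-valued prediction in hierarchical classification with constrained representation complexity. \emph{UAI}, 2022.
\bibitem[Ne\v{s}et\v{r}il and Ossona de Mendez(2006)]{NO06} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. \emph{European J. Combin.}, 27, 2006.
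\bibitem[Sadinle et al.(2019)]{SLW19} M.~Sadinle, J.~Lei and L.~Wasserman. Least ambiguous set-valued classifiers with bounded error levels. \emph{JASA}, 114, 2019.
\bibitem[Sleator and Tarjan(1983)]{ST83} D.~D.~Sleator and R.~E.~Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.}, 26, 1983.
\bibitem[Xian et al.(2023)]{XYZ23} R.~Xian, L.~Yin and H.~Zhao. Fair and optimal classification via post-processing. \emph{ICML}, 2023.
\bibitem[Zhang et al.(2024)]{ZRZ24} L.~Zhang, A.~Roth and L.~Zhang. Fair risk control: a generalized framework for calibrating multi-group fairness risks. arXiv:2405.02225, 2024.
\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs}

Section~\ref{app:tech} contains the two main tools. The other proofs follow the order of the paper. Those for Section~\ref{sec:frame} use Theorem~\ref{thm:proc} and its proof, which rely only on Section~\ref{app:tech}.

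\subsection{Technical Results}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:pad}]
The function $y$ is monotone under inclusion, and $y\le\min\{1,f\}$. Hence $y\le q\le1$, so $\delta\ge0$ and the probability used at the root lies in $[0,1]$.

For a child $B$ of $A$, we have $q(B)=\min\{q(A),f(B)\}$. We claim that $\delta$ is subadditive. If $q(B)=q(A)$ for some child, then $\delta(B)\ge\delta(A)$. Otherwise $q(B)=f(B)$ for all children, and
\[
\sum_B\delta(B)=\sum_B(f-y)(B)\ge(f-y)(A)\ge\delta(A).
\]
It follows that $\sum_B\alpha_B\ge1$ whenever $\delta(A)>0$. Clearly $\alpha_B\in[0,1]$. Since $q(B)\le q(A)$, we have $\delta(B)-\delta(A)\le y(A)-y(B)$, and so $\gamma_B\in[0,1]$.

Whatever the input, a node with $\delta=0$ is never marked. At a marked internal node the arcs therefore cover the circle, and some child is marked. Thus every marked node contains a marked leaf. Conversely, every ancestor of a marked leaf is hit or marked. The output therefore hits exactly the nodes that are hit or marked.

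Now let the input have hit probabilities $y$. The root is marked with probability $\delta([K])$. If $A$ is marked with probability $\delta(A)$, then its child $B$ is marked with probability
\[
\alpha_B\,\delta(A)+\gamma_B\,\big(y(A)-y(B)\big)=\delta(B).
\]
By induction, the output hits each node $A$ with probability $y(A)+\delta(A)=q(A)$.
\end{proof}

For a function $h$, write $\Delta_h(u,v)=h(u)+h(v)-h(u+v)$.

\begin{lemma}\label{lem:key}
Let $n_1,n_2$ be nonnegative integer-valued random variables, with any joint law, and let $x_i\ge\E n_i$ be finite. Then
\[
\E\,\Delta_\Phi(n_1,n_2)\le\Delta_\Phi(x_1,x_2).
\]
\end{lemma}

\begin{proof}
By concavity, $\Delta_\Phi$ is nondecreasing in each argument, so we may take $x_i=\E n_i$. We may also assume $x_1,x_2>0$, since otherwise both sides vanish. Put $n=n_1+n_2$, $x=x_1+x_2$ and $\lambda=\kappa(t)$, and let $d$ attain $\kappa(t)$.

We have $g\ge1$ on $[a,d]$ by concavity, and $g\le1$ at the integers. Hence, for integers $j\ge0$,
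\begin{equation}\label{eq:int}
\Phi(j)=g(j)\ \text{ if }j\le d,\qquad \Phi(j)=1\ \text{ if }j\ge d .
\end{equation}
The tangent to $g$ at $u>0$ is $\ell_u(v)=\lambda u+(t-\lambda-\lambda\ln u)v$. By the log-sum inequality,
\begin{equation}\label{eq:gibbs}
\Delta_g(n_1,n_2)=\lambda\sum_{i}n_i\ln\frac n{n_i}\le\lambda\sum_in_i\ln\frac x{x_i}=\ell_{x_1}(n_1)+\ell_{x_2}(n_2)-\ell_x(n).
\end{equation}
The right-hand side has expectation $\Delta_g(x_1,x_2)$. We distinguish three cases.

\emph{Case 1: $\max\{x_1,x_2\}\ge a$.} Say $x_1\ge a$. Then $\Delta_\Phi(x_1,x_2)=\Phi(x_2)$. Monotonicity and Jensen's inequality give $\E\Delta_\Phi(n_1,n_2)\le\E\Phi(n_2)\le\Phi(x_2)$.

\emph{Case 2: $x_1,x_2<a$ and $g'(x)\ge0$.} Then $g$ is nondecreasing on $[0,x]$, so $\Phi(x)\le g(x)$ and $\Delta_g(x_1,x_2)\le\Delta_\Phi(x_1,x_2)$. By \eqref{eq:gibbs}, it suffices to show that $\Delta_\Phi\le\Delta_g$ at integer points, that is, that $\Phi-g$ is superadditive on the integers.

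By \eqref{eq:int}, the ratio $(\Phi(j)-g(j))/j$ vanishes for $1\le j\le d$ and equals $1/j+\lambda\ln j-t$ for $j\ge d$. This last expression is convex in $\ln j$, zero at $j=d$ and nonnegative at $j=d+1$. The ratio is therefore nondecreasing on the positive integers, which implies superadditivity.

\emph{Case 3: $x_1,x_2<a$ and $g'(x)<0$.} Then $x>a$, so $\Delta_\Phi(x_1,x_2)=g(x_1)+g(x_2)-1$. It suffices to prove the pointwise bound
\[
\Delta_\Phi(n_1,n_2)\le\ell_{x_1}(n_1)+\ell_{x_2}(n_2)-1 .
\]
If $n\ge d$, it holds because $\Phi(n)=1$ and each $\ell_{x_i}$ is a tangent to the concave function $\Phi$. If $n<d$, then $\Delta_\Phi(n_1,n_2)=\Delta_g(n_1,n_2)$ by \eqref{eq:int}. As $\ell_x$ is decreasing, $\ell_x(n)\ge\ell_x(d)\ge g(d)=1$, and \eqref{eq:gibbs} gives the bound.
\end{proof}

In the notation of Section~\ref{sec:proc}, define for every $A\subseteq[K]$
\[
J_s(A)=\Phi(\beta(A))-\E_s\Phi(n_A).
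\]
Since $\E_sn_A\le\beta(A)$, Jensen's inequality and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:J}
J_s\ge0,\qquad J_s(A\cup B)\le J_s(A)+J_s(B)\quad\text{for disjoint }A,B .
\end{equation}

\subsection{Proofs for Section~\ref{sec:frame}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Below the root, place $b$ complete $d$-ary trees of depth $D$. Their roots form level $0$, so level $j\in\{0,\dots,D\}$ has $bd^j$ nodes. The other $K-bd^D$ labels are attached directly to the root and belong to no level.

Let $S$ be uniform on $\{0,\dots,D\}$. The covariate $X$ is a set of labels. With probability $1-\beta/b$, independently of $S$, we let $X=\emptyset$ and take $Y$ uniform on $[K]$. Otherwise $X$ consists of $b$ labels, drawn as follows, and $Y$ is uniform on $X$.
\begin{itemize}
\item In group $0$, draw one uniform label in each of the $b$ trees.
\item In group $s\ge1$, draw a uniform subset of $b/d$ trees. In each of them, draw a uniform node of level $s-1$, and then one uniform label in each of the $d$ children of that node.
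\end{itemize}
By symmetry, each label of level $D$ lies in $X$ with probability $\beta/(bd^D)$ in every group. So $\Gamma=X$ is DP-fair, with expected size $\beta$ and coverage $\beta/b$.

Let $M_j$ be the number of nodes of level $j$ hit by $\Gamma'$. In group $0$ we have $M_0\ge|\Gamma'\cap X|$. In group $s\ge1$, keeping only the $|X|/d$ drawn nodes in the sum below gives
\[
M_s-M_{s-1}=\sum_{A\text{ of level }s-1}\big(\#\{\text{children of $A$ hit by }\Gamma'\}-1\big)_+\ \ge\ |\Gamma'\cap X|-\frac{|X|}d .
\]
Take expectations in the respective groups and add:
\begin{align*}
(D+1)\,\E|\Gamma'\cap X|-\frac{D\beta}d
&\le\E_0M_0+\sum_{s=1}^D\E_s[M_s-M_{s-1}]\\
&=\E M_D+(\E_DM_D-\E M_D)+\sum_{j=0}^{D-1}(\E_jM_j-\E_{j+1}M_j)\\
&\le\T(\Gamma')+\Unf_\A(\Gamma')\sum_{j=0}^Dbd^j\ \le\ \T(\Gamma')+2bd^D\,\Unf_\A(\Gamma').
\end{align*}
On the other hand,
\[
\theta\beta\le b\,C(\Gamma')=\E|\Gamma'\cap X|+\frac bK\,\E\big[|\Gamma'|\ind{X=\emptyset}\big].
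\]
The last term vanishes if $b=\beta$, and it is always at most $d^{-D}\T(\Gamma')$. Combining the two displays proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma$ be DP-fair with $\T(\Gamma)\le\beta\le K$. Choose $\beta_k\in[\Prob(k\in\Gamma),1]$ with $\sum_k\beta_k=\beta$. Jensen's inequality gives $\sum_k\beta_k\ln(1/\beta_k)\le\beta L$, and \eqref{eq:main} follows from Theorem~\ref{thm:proc}.

Under the arithmetic conditions, Proposition~\ref{prop:lower} applies with $b=\beta$. It gives $\rho_0\ge\theta+D(\theta-1/d)$ for $m\ge D+1$. It remains to find $t$ at which the expression in \eqref{eq:main} takes this value. Note that $L=D\ln d$.

In case (a), take $t=\theta$. In case (b), take $t=(1+\ln d)/d\le\theta$. The inequality $\ln(d/j)\le d/j-1$ reads $t-1/j\le(\ln j)/d$, with equality at $j=d$. Hence $\kappa(t)=1/d$, and
\[
t+\kappa(t)L+(D+1)(\theta-t)=(D+1)\theta-D\Big(t-\frac{\ln d}d\Big)=\theta+D\Big(\theta-\frac1d\Big).\qedhere
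\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
\emph{Upper bound.} By Theorem~\ref{thm:main}, it suffices to reach the factor $2\theta+\kappa(\theta)\ln(1/\eps)$ when $\eps>0$. Take $t=\theta$ and $\beta_k=\Prob(k\in\Gamma)$, and run Step~1. By \eqref{eq:thin} below, $Z$ keeps each label of $\Gamma$ with probability $\theta$ and has hit probabilities $y_s(A)=\E_s\Phi(n_A)$. Put
\[
c=\Phi(\eps)/\eps=\theta+\kappa(\theta)\ln(1/\eps).
\]
By concavity, on $[\eps,\infty)$ the function $\Phi$ is $c$-Lipschitz and satisfies $\Phi(x)\le cx$. Call a node \emph{large} if $\beta(A)>\eps$, and \emph{small} otherwise. In group $s$ we use the target
\[
f_s(A)=\begin{cases}\Phi(\beta(A))&\text{if $A$ is large},\\ y_s(A)+c\,\beta(A)&\text{if $A$ is small}.\end{cases}
\]
The function $f_s-y_s$ equals $J_s(A)$ at large nodes and $c\beta(A)$ at small nodes, so it is nonnegative. We check that it is subadditive at each internal node $A$. If $A$ is small, so are its children, and equality holds. If $A$ is large and all its children are small, then $J_s(A)\le\Phi(\beta(A))\le c\beta(A)$. Otherwise, let $A'$ be the union of the large children. Since $n_{A'}\le n_A$ and $\beta(A')>\eps$, we get from \eqref{eq:J}
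\[
J_s(A)\le J_s(A')+\Phi(\beta(A))-\Phi(\beta(A'))\le\sum_{B\text{ large child}}J_s(B)+c\,\beta(A\setminus A').
\]

Lemma~\ref{lem:pad} thus yields $\Gamma'\supseteq Z$ whose hit probabilities $q_s$ are obtained from $f_s$ by \eqref{eq:q}. At small nodes, $0\le y_s(A)\le\beta(A)\le\eps$. So $|f_s-f_{s'}|\le\eps$ at all nodes, and hence $|q_s-q_{s'}|\le\eps$. Finally, $f_s(\{k\})\le(\theta+c)\beta_k$ whether $\{k\}$ is small or large. Therefore $\T(\Gamma')\le(\theta+c)\beta$.

\emph{Lower bound.} Let $d$ attain $\kappa(\theta)$, and let $D=\lfloor L_\eps/\ln d\rfloor-1$. If $D<1$, then $\kappa(\theta)L_\eps<2$ and there is nothing to prove. Assume $D\ge1$. Since $\beta\ge1$, we have $b=d\lceil\beta/d\rceil\le d\beta$, and so $bd^D\le\min\{K,\beta/\eps\}$. Proposition~\ref{prop:lower} gives $(1+\eta)\rho_\eps\ge v-2$, where
\[
v=\theta+D(\theta-1/d)\ge\theta+\kappa(\theta)L_\eps-2(\theta-1/d)\ge\kappa(\theta)L_\eps-1 .
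\]
If $\rho_\eps\ge v$, we are done. Otherwise $\rho_\eps\le D+1$, so $\eta\rho_\eps\le(D+1)^22^{-D}\le9/4$. Then $\rho_\eps\ge v-17/4\ge\kappa(\theta)L_\eps-6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
(i) The inequality $\theta+\kappa(\theta)L\le1$ holds if and only if
\[
\theta\le\frac{\ln d+L/d}{\ln d+L}\qquad\text{for all integers }d\ge2 .
\]
For $L>1$, the right-hand side is at least $\ln L/(L+\ln L)$. Indeed, for $d\ge L$ we may drop the term $L/d$. For $d\le L$, the numerator is at least $1+\ln L$ and the denominator is at most $L+\ln L$. With Theorem~\ref{thm:main}, this proves the lower estimate.

Conversely, take $L$ large, $d=\lceil L\rceil$ and $D=\lfloor L/\ln d\rfloor-1$. As above, $bd^D\le K$. If $\rho_0\le1$, Proposition~\ref{prop:lower} gives $1+\eta\ge(D+1)\theta-D/d$. Hence
\[
\theta\le\frac1{D+1}+\frac1{d^D}+\frac1d=(1+o(1))\frac{\ln L}L .
\]

(ii) Let $D=m-1$ and $\theta_0=(1+D/d)/m$, so that $\theta_0+D(\theta_0-1/d)=1$. The condition $m\ln d\le d-1$ is equivalent to $\theta_0\ge(1+\ln d)/d$. The construction used in case (b) of Theorem~\ref{thm:main} then keeps a fraction $\theta_0$ of the coverage at size at most $\beta$. The gap is thus at most $1-\theta_0=(1-1/m)(1-1/d)$. In Proposition~\ref{prop:lower} we have $C(\Gamma)=1$, while every $\A$-fair classifier of size at most $\beta$ has coverage at most $\theta_0$. So this gap is attained.
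\end{proof}

\subsection{Proofs for Section~\ref{sec:proc}}

\begin{proof}[Proof of Theorem~\ref{thm:proc}]
\emph{Step 1.} Condition on $(X,S,Y,\Gamma)$. The target $A\mapsto\Phi(n_A)$ is subadditive, because $\Phi$ is concave and $\Phi(0)=0$. It is also monotone with values in $[0,1]$, so \eqref{eq:q} leaves it unchanged. By Lemma~\ref{lem:pad}, for $A\in\A$,
\begin{equation}\label{eq:thin}
\Prob(Z\text{ hits }A\mid X,S,Y,\Gamma)=\omega\ind{n_A\ge1}+(1-\omega)\Phi(n_A)=\Phi(n_A)+r(n_A).
\end{equation}
For $A=\{k\}$, this equals $\theta$ if $k\in\Gamma$ and $0$ otherwise. In group $s$, the set $Z$ has hit probabilities $y_s$.

\emph{Step 2.} The function $r$ vanishes at $0$, and it is nonnegative and nonincreasing on the positive integers. Hence $r(i+j)\le r(i)+r(j)$ for all integers $i,j\ge0$. Together with \eqref{eq:J}, this shows that
\[
f(A)-y_s(A)=J_s(A)+\sum_{s'\ne s}\E_{s'}[r(n_A)]
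\]
is nonnegative and subadditive. By Lemma~\ref{lem:pad}, the classifier $\Gamma'\supseteq Z$ has hit probabilities $q$ in every group, so it is $\A$-fair. Since $r(1)=\theta-t$,
\[
\T(\Gamma')=\sum_kq(\{k\})\le\sum_kf(\{k\})\le\sum_k\big(g(\beta_k)+m(\theta-t)\beta_k\big),
\]
which is the stated bound. If $t=\theta$, then $f(A)=\Phi(\beta(A))$ is monotone and at most $1$, so $q=f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Write $u(A)=\min\{1,\beta(A)\}$.

\emph{Upper bound.} Let $y_s$ denote the hit probabilities of $\Gamma$ in group $s$. Let $A^\uparrow$ be the smallest light node containing $A$, and put $f(A)=u(A^\uparrow)$. Then $f\ge u\ge y_s$. If $B$ is the heavy child of $A$, then $f(B)=f(A)$, so $(f-y_s)(A)\le(f-y_s)(B)$. Hence $f-y_s$ is subadditive, and Lemma~\ref{lem:pad} applies in every group with the same $q\le f$. The map $k\mapsto\{k\}^\uparrow$ is a bijection from labels to light nodes, so the expected size is at most $\sum_kf(\{k\})=\Lambda$.

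\emph{Lower bound.} Take one group for each internal node $A$, and attach to it the partition of $[K]$ into the children of $A$ and the singletons outside $A$. Take one more group, with the partition $\{[K]\}$. Let $X$ be uniform on the circle $[0,1)$. Within each block of a group's partition, lay arcs of lengths $\beta_k$ end to end, starting from $0$. Let $\Gamma$ be the set of labels whose arcs contain $X$. It is DP-fair with inclusion rates $\beta_k$, and it hits a block $B$ exactly when $X<u(B)$.

For a set $Z$ and an internal node $A$, let
\[
c_A(Z)=\#\{\text{children of $A$ hit by }Z\}-\ind{Z\text{ hits }A}.
\]
This is nondecreasing in $Z$, and telescoping gives $|Z|=\ind{Z\ne\emptyset}+\sum_Ac_A(Z)$. If $\Gamma'\supseteq\Gamma$ is $\A$-fair, each term evaluated at $\Gamma'$ has the same expectation in all groups. The extra group gives $\Prob(\Gamma'\neq\emptyset)\ge u([K])$. The group attached to $A$ gives $\E c_A(\Gamma')\ge\sum_Bu(B)-\max_Bu(B)$, where $B$ ranges over the children of $A$. These bounds sum to $\Lambda$.
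\end{proof}

\subsection{Proof for Section~\ref{sec:data}}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Step~1 does not depend on the sample, and Step~2 only adds labels. This proves the claim on coverage. By Theorem~\ref{thm:proc} applied to the empirical laws, when $\Gamma$ is drawn from $\widehat\Prob_s$ the output has hit probabilities $\widehat q$ that do not depend on $s$.

Let $W_k\in\{0,\dots,D+1\}$ be the number of nodes that contain $k$ and are hit by $Z$. These nodes form an initial segment of the path from the root to $k$. Fix the sample, a group $s$ and a node $A\ni k$. Given $Z$, the probability that $A$ is hit or marked is then a function of $W_k$ alone, with values in $[0,1]$. Let $\nu_{k,s}$ and $\widehat\nu_{k,s}$ be the laws of $W_k$ when $\Gamma$ is drawn from $\Prob_s$ and from $\widehat\Prob_s$. By Lemma~\ref{lem:pad}, for all $A$ and $s$,
\[
\big|\Prob_s(\widehat\Gamma\text{ hits }A)-\widehat q(A)\big|\le\xi:=\max_{k,s'}\mathrm{TV}(\nu_{k,s'},\widehat\nu_{k,s'}).
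\]
Consequently $\Unf_\A(\widehat\Gamma)\le2\xi$ and $\T(\widehat\Gamma)\le\sum_k\widehat q(\{k\})+K\xi$.

The vector $\widehat\nu_{k,s}$ is an average of $N_s$ i.i.d.\ probability vectors with mean $\nu_{k,s}$. Therefore
\[
\E\,\mathrm{TV}(\nu_{k,s},\widehat\nu_{k,s})\le\frac12\sum_j\sqrt{\frac{\nu_{k,s}(j)}{N_s}}\le\frac12\sqrt{\frac{D+2}{N_*}} .
\]
We use two standard facts \citep[Sections 6.1 and 2.5]{BLM13}. A function of $n$ independent variables with differences bounded by $1/n$ is, once centered, sub-Gaussian with variance factor $1/(4n)$. The maximum of $M$ centered sub-Gaussian variables with variance factor $v$ has mean at most $\sqrt{2v\ln M}$. Changing one observation moves the distance above by at most $1/N_s$, so these facts give $\E\xi\le\tau$. They also give
\[
\E\widehat\beta_k\le\max_s\Prob_s(k\in\Gamma)+\sqrt{\frac{\ln m}{2N_*}}\le\Prob(k\in\Gamma)+\Unf(\Gamma)+\tau .
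\]
Thus $\widehat\beta=\sum_k\widehat\beta_k$ satisfies $\E\widehat\beta\le\beta+K\Unf(\Gamma)+K\tau$.

By Theorem~\ref{thm:proc} and Jensen's inequality, $\sum_k\widehat q(\{k\})\le F(\widehat\beta)$, where
\[
F(x)=\big(t+m(\theta-t)\big)x+\kappa(t)\,x\ln(K/x).
\]
This function is concave, and it is nondecreasing on $[0,K]$ because $\kappa(t)<t$. Moreover $F(0)=0$ and $F(\beta)=\rho\beta$. Hence $\E F(\widehat\beta)\le F(\E\widehat\beta)\le\rho\max\{\beta,\E\widehat\beta\}$, which completes the proof.
\end{proof}

\subsection{Proof for Section~\ref{sec:graph}}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
(i) Choose $\beta_k\in[\Prob(k\in\Gamma),1]$ with sum $\beta$, and fix an elimination tree. Let $V_k$ consist of $k$ and its descendants, let $H_k$ be the event that $\Gamma$ hits $V_k$, and let $u_k=\min\{1,\beta(V_k)\}$. If $k'$ is the parent of $k$, then $H_k\subseteq H_{k'}$ and $\Prob_s(H_k)\le u_k\le u_{k'}$. Working from the root down with independent coins, we can thus build in each group events $E_k$ such that
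\[
H_k\subseteq E_k\subseteq E_{k'},\qquad\Prob_s(E_k)=u_k .
\]
For the root, $E_{k'}$ stands for the sure event. Set $\Gamma'=\{k:E_k\text{ occurs}\}$, which contains $\Gamma$.

A connected set $A$ stays inside one component until one of its vertices, say $k$, is deleted. Then $k\in A\subseteq V_k$, so $\Gamma'$ hits $A$ exactly when $E_k$ occurs. Hence $\Gamma'$ is $\A_G$-fair, with expected size $\sum_ku_k$. In a tree of least height, each label lies in at most $\mathrm{td}(G)$ of the sets $V_k$. This gives the first bound.

For a path, always delete a weighted median, so that each remaining piece carries at most half of the weight. At depth $j$ there are at most $2^j$ sets $V_k$, each of weight at most $2^{-j}\beta$. So fewer than $2\beta$ of the sets have weight above $1$. A label $i$ with $\beta_i>0$ lies in at most $1+\log_2(1/\beta_i)$ of the others, because their weights belong to $[\beta_i,1]$ and at least double at each step up. Therefore
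\[
\sum_ku_k\le2\beta+\sum_i\beta_i\big(1+\log_2(1/\beta_i)\big)\le\beta\big(3+\log_2(K/\beta)\big).
\]

In (ii) and (iii), $X$ will be a set of $\beta$ labels that contains each label with probability $\beta/K$ in every group, and $Y$ is uniform on $X$. Then $R(\Gamma_\beta^*)=0$, and $R(\Gamma')=0$ forces $\Gamma'\supseteq X$ almost surely.

(ii) Number the labels along the path, and let $M=K/\beta$. In group $j\in[M]$, let $X=\{U+ij\bmod K:0\le i<\beta\}$, with $U$ uniform. Let $Q_\ell$ be the number of pairs of consecutive elements of $\Gamma'$ at distance $\ell$. Write $H(I)$ for the indicator that $\Gamma'$ hits the integer interval $I$. The indicator that $i<i'$ are consecutive elements of $\Gamma'$ equals
\[
H([i,i'))+H((i,i'])-H([i,i'])-H((i,i')).
\]
By fairness, $\E_jQ_\ell$ does not depend on $j$.

In group $j$, the points of $X$ delimit at least $\beta-2$ segments of length $j$ with disjoint interiors. Each is tiled by gaps of $\Gamma'$ of length at most $j$. Hence $w_j:=\sum_{\ell\le j}\ell\,\E Q_\ell\ge(\beta-2)j$. Summation by parts gives
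\[
\T(\Gamma')\ge\sum_{\ell\le M}\E Q_\ell=\frac{w_M}M+\sum_{j<M}\frac{w_j}{j(j+1)}\ge(\beta-2)\sum_{j\le M}\frac1j\ge(\beta-2)\ln M .
\]

(iii) Take one group for each set $B$ of $K/2$ labels. In that group, $X$ consists of a uniform element of $B$ and a uniform element of its complement. A connected set $A$ with $|A|\ge K/2$ is hit by $\Gamma'$ almost surely in any group $B\subseteq A$, and hence in all groups. Almost surely, then, $\Gamma'$ hits every such set. But a set of at most $n/2$ labels misses at least $n/2$ rows and at least one column. Their union is connected and has at least $K/2$ vertices. Therefore $|\Gamma'|>n/2$ almost surely.
\end{proof}

\end{document}
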